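# Rooted Steiner Network Problems with a Quota

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the rooted Quota Steiner Network problem, each terminal of an undirected graph asks for a number of edge-disjoint paths to a root, and offers a prize that is earned only if it receives all of them. The goal is a cheapest subgraph that earns a prescribed total. This is the hard-constraint counterpart of the rooted all-or-nothing Prize-Collecting Steiner Network problem. For general edge-costs, polylogarithmic ratios appear to have been known only for requirements at most 2.

We give a deterministic polynomial-time $O(R^2\log^3k\log\log k)$-approximation algorithm, where $k$ is the number of requirements and $R$ is the largest one. The factor $R^2$ drops to $R$ when all requirements are equal. For an integer-valued monotone submodular prize function and quota $q$, we obtain ratio $O(R^2\log^3k\log 2q)$ in quasi-polynomial time. Both results follow from a structural theorem: a network that $r$-edge-connects $k$ terminals can be replaced by a binary tree of flows, each from one terminal to at most two others, at $O(r\log^2k\log\log k)$ times the cost.

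## 1. INTRODUCTION

A network designer who need not serve every client can either pay a penalty for those left out, or commit to serving a quota. Hajiaghayi et al. [2012] studied the first option for arbitrary edge-connectivity requirements. They gave a constant ratio even for all-or-nothing penalties, under which a client who is one path short counts as unserved. We ask whether the second option can be approximated for the same all-or-nothing requirements.

For requirements between arbitrary pairs, the quota problem contains $k$-Forest, which inherits the hardness of Densest $k$-Subgraph [Hajiaghayi and Jain 2006]. We therefore consider rooted requirements. With unit requirements and prizes this is $k$-MST, for which prize-collecting algorithms yield constant ratios [Chudak et al. 2001; Garg 2005]. For requirement 2, polylogarithmic ratios were obtained by Lau et al. [2009], Chekuri and Korula [2008], Gupta et al. [2010], and Nutov [2020], in some cases also for node-connectivity.

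Chekuri and Korula asked about higher connectivity, where the problem has two versions. In one, the entire chosen subgraph must be $r$-edge-connected. Lau et al. [2009] related this version to Densest $k$-Subgraph for large $r$, and Safari and Salavatipour [2011] gave a constant ratio for complete metric graphs. We treat the other version, which corresponds to the Steiner Network problem: only the terminals that count toward the quota need high connectivity. For general costs, we know of no earlier polylogarithmic ratio for it, even with all requirements equal to 3.

The linear program of Hajiaghayi et al. readily yields a network with low cost per unit of prize. That network may exceed the quota by a large factor, and the difficulty is to prune it. A tree can be pruned by cutting it into subtrees, and 2-connected graphs can be handled through their cycles. We prove a tree structure that is available for every connectivity.

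### 1.1. Problems We Consider

Graphs are undirected and may have parallel edges, and each edge can be bought only once. Let $\lambda_H(u,v)$ be the maximum number of edge-disjoint $uv$-paths in $H$. Let $\delta(S)$ be the set of edges with exactly one end in $S$, and $d_H(S)$ the number of such edges in $H$.

**Quota Steiner Network (QSN)**

*Instance:* A graph $G=(V,E)$ with edge-costs $c_e\ge0$, a root $s$, distinct requirements $(t_i,r_i)$ for $i\in K=\{1,\dots,k\}$ with $t_i\in V\setminus\{s\}$ and integer $r_i\ge1$, prizes $w_i\ge0$, and a quota $q>0$.

*Objective:* Find a minimum-cost subgraph $H$ with $w(\mathtt{sat}(H))\ge q$, where $\mathtt{sat}(H)=\{i:\lambda_H(t_i,s)\ge r_i\}$ and $w(I)=\sum_{i\in I}w_i$.

In **Submodular QSN**, $q$ is an integer and $w:2^K\to\mathbb Z_+$ is any monotone submodular function with $w(\emptyset)=0$, given by a value oracle.

We assume that the instance is feasible and denote its optimum by $\mathrm{OPT}$. Let $R=\max_i r_i$, and let $\nu\le R$ be the number of distinct values $r_i$. In asymptotic bounds, $k$ is read as $\max\{k,4\}$.

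A vertex $t$ is *$r$-connected to a set $A$* in $H$ if $d_H(S)\ge r$ whenever $t\in S\subseteq V\setminus A$. By Menger's Theorem, this means that $t\in A$ or that $H$ has $r$ edge-disjoint paths from $t$ to $A$. Let $\varphi_r(t,A)$ be the minimum cost of such paths in $G$, which is $0$ if $t\in A$. It is computable by minimum-cost flow. For a set $B$, put $\varphi_r(B,A)=\sum_{t\in B}\varphi_r(t,A)$.

A *pair tree* for $U\subseteq V$ is a rooted binary tree in which every node is labeled by a set of one or two vertices of $U$. The leaf labels are the singletons of $U$, each appearing once. The *$r$-cost* of the tree is the sum of $\varphi_r(B,A)$ over its edges, where $B$ is the label of the child and $A$ is the label of the parent.

### 1.2. Our Results

**THEOREM 1.1.** *QSN admits a deterministic polynomial-time algorithm with ratio $O(\nu R\log^3k\log\log k)$.*

**COROLLARY 1.2.** *The following edge-connectivity problems have polynomial-time algorithms with the stated ratios.*

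(i) *The rooted quota problem in which each of $m$ terminals $t$ pays $p_t(\lambda_H(t,s))$, where $p_t$ is nondecreasing, zero at $0$, and constant from $R$ on. The ratio is $O(R^2\log^3k\log\log k)$ with $k=mR$.*

(ii) *Finding a cheapest subgraph in which some $q$ of $k$ given terminals are pairwise $r$-edge-connected. The ratio is $O(r\log^3k\log\log k)$.*

PROOF. For (i), follow the reduction for generalized penalties in Hajiaghayi et al. [2012]: create requirements $(t,j)$ for $1\le j\le R$, with prizes $p_t(j)-p_t(j-1)$. For (ii), try each terminal as the root, with unit prizes and quota $q-1$. □

**THEOREM 1.3.** *Submodular QSN admits a quasi-polynomial-time algorithm with ratio $O(\nu R\log^3k\log 2q)$.*

One special case is the fault-tolerant group Steiner problem with edge-costs. There, each of $h$ groups must contain a single vertex that has the group's required edge-connectivity to the root. Letting $w$ count the satisfied groups gives ratio $O(R^2\log^3(R|V|)\log 2h)$ in quasi-polynomial time. Earlier results for this problem cover requirement 2 [Gupta et al. 2010; Khandekar et al. 2012] and graphs of low treewidth [Chalermsook et al. 2018]. Chen et al. [2022] handle general requirements in a different variant, where the paths may end at different vertices of a group.

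Both theorems rest on the following result.

**THEOREM 1.4.** *Let $U$ be a set of $k$ vertices that are pairwise $r$-edge-connected in a subgraph $H$ of $G$. A pair tree for $U$ of $r$-cost $O(r\log^2k\log\log k)\cdot c(H)$ can be computed in polynomial time.*

It was known that terminals can be cheaply $r$-connected to the set of *all* other terminals [Chuzhoy and Khanna 2008]. A terminal may then depend on $r$ others, and these dependencies can spread exponentially. In a pair tree, a whole subtree depends on only two terminals.

We do not know whether the factor $r$ in Theorem 1.4 is necessary. We make no claim about element- or node-connectivity.

## 2. PAIR TREES

Pair trees certify connectivity for the following reason.

**LEMMA 2.1.** *If $t$ is $r$-connected to $A$, and every vertex of $A$ is $r$-connected to $B$, then $t$ is $r$-connected to $B$.*

PROOF. Let $t\in S\subseteq V\setminus B$. If $S$ misses $A$, the first assumption gives $d(S)\ge r$. Otherwise the second does. □

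Take any connected part of a pair tree. Buy the flows that define the costs of its edges, together with flows from its top label to $s$. By Lemma 2.1 and induction downward, every vertex in a label of this part becomes $r$-connected to $s$.

### 2.1. Why Are Pairs, and a Logarithm, Needed?

Every $t\in U$ outside the root label contributes a term $\varphi_r(t,A)$ with $t\notin A$. To find it, climb from the leaf of $t$ to the first label that omits $t$. In both examples below, $G=H$, $U=V$, and all costs are 1.

Suppose that only singleton labels were allowed. On a cycle with $r=2$, every such term equals $k$. The tree would then cost at least $(k-1)\,c(H)$.

With pairs, take $r=3$ and a 3-edge-connected cubic graph of girth $\Omega(\log k)$. Among three paths from $t$ to a pair, two have the same ends, so their union contains a cycle. Hence every pair tree costs $\Omega(k\log k)=\Omega(\log k)\cdot c(H)$.

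### 2.2. Two Technical Results

Fix $H$, $U$ and $r$ as in Theorem 1.4, and call the vertices of $U$ terminals. If $c(H)=0$, every pair tree costs 0, so assume $c(H)>0$. We derive the theorem from two lemmas, proved in Sections 3 and 4.

**LEMMA 2.2.** *Let $0<D\le c(H)$ and $\Lambda=1+\ln(4c(H)/D)$. One can compute in polynomial time a set $F\subseteq E(H)$ with*
$$|F|=O\big(r\Lambda(1+\ln\Lambda)\,c(H)/D\big)$$
*and the following property. Whenever a terminal $t$ is $r$-connected in $H-F$ to a set $A$ of two other terminals, $\varphi_r(t,A)\le D$.*

**LEMMA 2.3.** *For any $F\subseteq E(H)$, one can compute in polynomial time a set $Y\subseteq E(H)$ with $|Y|\le 8r|F|$ and the following property. Among any three terminals in one component of $H-Y$, one is $r$-connected in $H-F$ to the set of the other two.*

PROOF OF THEOREM 1.4. Let $h=\lceil\log_2k\rceil$ and $D_j=2^{j-h}c(H)$ for $0\le j\le h$. For each $j<h$, apply Lemma 2.2 with $D=D_j$ and then Lemma 2.3, obtaining a set $Y_j$. Put $Y_h=\emptyset$. Then
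$$D_j|Y_j|=O(r^2\log k\log\log k)\,c(H),$$
and for every $j$ we have:

$(*)$ *Among any three terminals in one component of $H-Y_j$, some terminal $t$ has $\varphi_r(t,A)\le D_j$, where $A$ consists of the other two.*

For $j=h$ this holds because $D_h=c(H)$.

The *level* of an edge $e$ of $H$ is the least $j$ with $e\notin Y_j\cup\dots\cup Y_h$. Put $\omega_e=D_j$ if $e$ has level $j>0$, and $\omega_e=0$ if it has level 0. An edge of level $j>0$ belongs to $Y_{j-1}$, so
$$\omega(H)\le\sum_{j<h}2D_j|Y_j|=O(r^2\log^2k\log\log k)\,c(H).$$
The vector with value $1/r$ on every edge of $H$ is feasible for the cut relaxation of Steiner tree on $U$. The algorithm of Jain [2001] therefore finds a tree $T\subseteq H$ that contains $U$ and has $\omega(T)\le2\omega(H)/r$.

Insert the edges of $T$ into an empty forest in nondecreasing order of level. For each component that contains terminals, maintain a pair tree for those terminals. Initially these trees are single leaves.

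Suppose that an edge of level $j$ joins two such components, whose trees have root labels $B_1$ and $B_2$. Every edge of the merged component has level at most $j$, and so lies outside $Y_j$. Thus $(*)$ applies to every triple in $B_1\cup B_2$.

Start with $A=B_1\cup B_2$. While $|A|>2$, apply $(*)$ to any triple in $A$ and remove the terminal that it supplies. At most two terminals are removed. For the final set $A$, the last removed terminal $t$ has $\varphi_r(t,A)\le D_j$. If another terminal $t'$ was removed before it, then $\varphi_r(t',A\cup\{t\})\le D_j$, and Lemma 2.1 gives $\varphi_r(t',A)\le2D_j$. Join the two trees under a new root labeled $A$. The added cost is
$$\varphi_r(B_1,A)+\varphi_r(B_2,A)\le3D_j .$$

There are $k-1$ such merges, each caused by a different edge of $T$. The total $r$-cost is at most $3(kD_0+\omega(T))$. Since $kD_0\le c(H)$, the theorem follows. □

## 3. PROOF OF LEMMA 2.2

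We grow regions along the dual potentials of a minimum-cost flow, and use the accounting of Seymour [1995]. Related ball-growing and sparse-cut arguments were developed for multi-route cuts [Barman and Chawla 2010; Chuzhoy et al. 2012].

Start with $J=H$. Suppose that some terminal $t$ is $r$-connected in $J$ to a set $A$ of two other terminals, but the cheapest $r$ edge-disjoint paths from $t$ to $A$ in $J$ cost $C>D$. This can be tested in polynomial time. Let $Q$ be the component of $J$ containing $t$, and let $c(Q)$ be the cost of its edges, so that $c(Q)>D$.

For a set $S$ of vertices of $Q$, let $\mathrm{vol}(S)$ be the cost of the edges of $J$ with at least one end in $S$. Put
$$g(v)=v\Big(1+\ln\frac{c(Q)}{v}\Big),\qquad \gamma=\frac{4r}{D}(1+\ln\Lambda).$$
On $(0,c(Q)]$, the function $g$ is nondecreasing and satisfies $g(v)\ge v$.

**LEMMA 3.1.** *There is a set $S$ of vertices of $Q$ with*
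$$\mathrm{vol}(S)\ge D/4,\qquad c(J[S])\le c(Q)/2,\qquad 0<d_J(S)\le\gamma\,g(\mathrm{vol}(S)).$$

PROOF. Treat the vertices of $A$ in $Q$ as a single sink, and take $r$ edge-disjoint paths of total cost $C$, directed away from $t$. Complementary slackness for minimum-cost flow gives a potential $p$ on $Q$, with $p(t)=0$ and value $p^*$ on the sink, such that:

- $p(v)-p(u)\ge c_e$ if a path traverses $e$ from $u$ to $v$;
- $|p(v)-p(u)|\le c_e$ if $e=uv$ is on none of the paths.

For $0\le\tau<p^*$, let $S_\tau=\{v:p(v)\le\tau\}$. The potential is nondecreasing along each path, so each path crosses the cut of $S_\tau$ exactly once. Hence $d_J(S_\tau)=r+b(\tau)$, where $b(\tau)$ counts the crossing edges that are on no path.

Spread the cost of each path edge $uv$ uniformly over $[p(u),p(v)]$. If this interval is a point, the edge has cost 0. Let $\sigma(\tau)$ be the total cost lying in $[0,\tau]$. Then $\sigma$ is continuous and nondecreasing, has slope at most $r$, and rises from $0$ to $C$. Choose $\tau_1<\tau_2$ with $\sigma(\tau_1)=C/4$ and $\sigma(\tau_2)=C/2$. The slope bound gives $\tau_2-\tau_1\ge D/(4r)$.

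Define
$$m(\tau)=\sigma(\tau)+\int_0^\tau b(\xi)\,d\xi .$$
An edge contributes to $m(\tau)$ only if it has an end in $S_\tau$, and it contributes at most its cost. Thus, on $[\tau_1,\tau_2]$,
$$D/4\le m(\tau)\le\mathrm{vol}(S_\tau)\le c(Q).$$
Also, $m'\ge b$ at all but finitely many points. Since $-\ln\big(1+\ln(c(Q)/v)\big)$ is an antiderivative of $1/g(v)$,
$$\int_{\tau_1}^{\tau_2}\frac{b(\tau)}{g(m(\tau))}\,d\tau\ \le\ \int_{D/4}^{c(Q)}\frac{dv}{g(v)}\ \le\ \ln\Lambda .$$
So some $\tau\in(\tau_1,\tau_2)$ has $b(\tau)\le(4r/D)\ln\Lambda\cdot g(m(\tau))$. Moreover, $r\le(4r/D)\,g(m(\tau))$, because $g(m(\tau))\ge D/4$. Adding these bounds,
$$0<d_J(S_\tau)\le\gamma\,g(m(\tau))\le\gamma\,g(\mathrm{vol}(S_\tau)).$$

Now reverse the paths and replace $p$ by $p^*-p$. The same argument gives a set $\{v:p(v)\ge\tau'\}$, with $\tau'>\tau_2$, that also satisfies the first and third conditions of the lemma. The two sets are disjoint, so one of them satisfies the second condition too. □

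The set $S$ is a sublevel or superlevel set of $p$, so it can be found by enumeration. Evaluating logarithms approximately affects only the constant in $\gamma$. Delete the edges of $J$ that leave $S$, and repeat as long as a pair $(t,A)$ as above exists. Each step deletes an edge. The final set $F$ of deleted edges has the property required in Lemma 2.2.

To bound $|F|$, charge each edge $e$ of $J$ with an end in $S$ the amount
$$\gamma\,c_e\Big(1+\ln\frac{c(Q)}{\mathrm{vol}(S)}\Big).$$
The charges in one step sum to $\gamma\,g(\mathrm{vol}(S))\ge d_J(S)$.

Let $(Q_1,S_1),\dots,(Q_\ell,S_\ell)$ be the steps that charge a fixed edge $e$. For $i<\ell$, the edge survives step $i$, so both its ends lie in $S_i$. Therefore
$$c(Q_{i+1})\le\min\{c(Q_i)/2,\ \mathrm{vol}(S_i)\}.$$
As $c(Q_\ell)>D$, the first bound gives $\ell\le1+\log_2(c(H)/D)\le2\Lambda$. The second gives
$$\sum_{i=1}^{\ell}\ln\frac{c(Q_i)}{\mathrm{vol}(S_i)}\le\ln\frac{c(Q_1)}{\mathrm{vol}(S_\ell)}\le\ln\frac{4c(H)}{D}\le\Lambda .$$
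Thus $e$ is charged at most $3\gamma\Lambda c_e$ in total, and $|F|\le3\gamma\Lambda\,c(H)$. This proves Lemma 2.2. □

## 4. PROOF OF LEMMA 2.3

If three terminals can each be cut off from the other two by fewer than $r$ edges of $H-F$, then ends of deleted edges lie in three different directions. A tree with few leaves has few such branchings. The count resembles the trifurcation argument of Burton and Keane [1989].

If $F=\emptyset$, take $Y=\emptyset$. Otherwise let $J=H-F$, and call the ends of the edges of $F$ *marked*. The terminals are pairwise $r$-edge-connected in $H$, so:

$(**)$ *If $S$ separates two terminals and $d_J(S)<r$, then both $S$ and its complement contain a marked vertex.*

Let $\mathcal T$ be a cut tree of $J$ [Gomory and Hu 1961]. This is a weighted tree on the vertices of $J$ with two properties. The weight of a tree edge is $d_J(X)$, where $X$ is either side of that edge. The least weight on the tree path between $u$ and $v$ is $\lambda_J(u,v)$.

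Call a tree edge *light* if its weight is less than $r$. Let $\mathcal T_0$ be the minimal subtree containing all marked vertices. By $(**)$, every light edge that separates two terminals belongs to $\mathcal T_0$.

Split $\mathcal T_0$ into paths at its marked vertices and at its vertices of degree at least 3, and call these paths *segments*. All leaves of $\mathcal T_0$ are marked, and at most $2|F|$ vertices are marked. Hence there are at most $4|F|$ segments. On each segment that has a light edge, call the first and the last light edge *special*.

Let $Y$ consist of $F$ and all edges of $J$ that cross the cut of a special edge. Then
$$|Y|\le|F|+8|F|(r-1)\le8r|F|.$$

Consider three terminals in one component of $H-Y$. No special edge separates them in $\mathcal T$. If two of them are $r$-edge-connected in $J$, we are done. So assume that the tree path between each two contains a light edge.

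Take one such light edge. It belongs to a segment, and it lies strictly between the two special edges $e',e''$ of that segment. All three terminals therefore lie in the middle component $N$ of $\mathcal T-\{e',e''\}$. This component consists of a path $P$ of inner vertices of the segment, together with subtrees outside $\mathcal T_0$ that hang from $P$. In particular, $N$ has no marked vertex, and every light edge separating two of our terminals lies on $P$.

Project each of the three terminals to its nearest vertex of $P$. The projections are distinct, because each two terminals are separated by an edge of $P$. Let $t$ be the terminal with the middle projection, and let $a,b$ be the others.

Choose a least-weight edge on the tree path from $t$ to $a$, and let $X_a$ be its side containing $a$. Then $X_a$ is a minimum $at$-cut of $J$. Define $X_b$ in the same way. The two chosen edges are light, so they lie on $P$, on opposite sides of the projection of $t$. Consequently, every vertex outside $X_a\cup X_b$ belongs to $N$ and is unmarked.

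Suppose that $t$ is not $r$-connected to $\{a,b\}$ in $J$. Then some set $S$ has $t\in S$, $a,b\notin S$, and $d_J(S)<r$. Cut functions satisfy
$$d_J(S\setminus X_a)+d_J(X_a\setminus S)\le d_J(S)+d_J(X_a).$$
The set $X_a\setminus S$ separates $a$ from $t$, so $d_J(X_a\setminus S)\ge d_J(X_a)$. It follows that $d_J(S\setminus X_a)\le d_J(S)$.

Repeating this with $X_b$ shows that $S'=S\setminus(X_a\cup X_b)$ has $d_J(S')<r$. But $S'$ separates $t$ from $a$ and contains no marked vertex, contradicting $(**)$. This proves Lemma 2.3. □

## 5. PROOF OF THEOREM 1.1

We first turn Theorem 1.4 into a pruning procedure.

**LEMMA 5.1.** *Suppose that every $t\in U$ is $r$-edge-connected to $s$ in $H$, has $\varphi_r(t,\{s\})\le L$, and has prize less than $q'$. Let $|U|\le k$, and let the total prize be $W\ge q'$. Then one can compute in polynomial time a subgraph of $G$ that $r$-connects to $s$ terminals of total prize at least $q'$, at cost at most*
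$$O(r\log^2k\log\log k)\cdot\frac{q'}{W}\,c(H)+2L .$$

PROOF. By Lemma 2.1, the vertices of $U$ are pairwise $r$-edge-connected in $H$. Take the pair tree of Theorem 1.4, and place the prizes at its leaves. Repeatedly detach the subtree of a lowest node whose remaining subtree has prize at least $q'$.

The tree is binary, so each detached piece has prize less than $2q'$. Less than $q'$ remains at the end. If there are $\ell\ge1$ pieces, then $W<2q'\ell+q'\le3q'\ell$. Hence the cheapest piece accounts for at most a fraction $3q'/W$ of the tree's $r$-cost. Buy its flows, and connect its top label to $s$ at cost at most $2L$. By Lemma 2.1, all terminals at its leaves are then satisfied. □

Now fix an optimal solution $H^*$, and put
$$L=\max_{i\in\mathtt{sat}(H^*)}\varphi_{r_i}(t_i,\{s\})\le\mathrm{OPT}.$$
We may assume that $L$ is known, by trying all $k$ candidates. Discard each requirement with $\varphi_{r_i}(t_i,\{s\})>L$.

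For the remaining requirements, we use the relaxation of Hajiaghayi et al. [2012] with a quota in place of the penalty:
$$
\begin{aligned}
\text{Minimize}\quad&c(x)=\textstyle\sum_e c_ex_e\\
\text{Subject to}\quad&\textstyle\sum_{e\in\delta(S)}f_{i,e}\ge r_iy_i&&\forall i,\ \ \forall S:\ t_i\in S\subseteq V\setminus\{s\}\\
&f_{i,e}\le y_i,\quad f_{i,e}\le x_e&&\forall i,\ \ \forall e\\
&\textstyle\sum_i w_iy_i\ge q\\
&x_e,\ f_{i,e},\ y_i\in[0,1].
\end{aligned}
$$
The cut constraints can be separated by minimum-cut computations, so we can find an optimal solution $(x,f,y)$ in polynomial time. Since $H^*$ gives a feasible solution, $c(x)\le\mathrm{OPT}$. The next statement is Lemma 3.1 of that article, in our notation.

**LEMMA 5.2.** *For $0<\theta\le1$, one can compute in polynomial time a subgraph of cost at most $2c(x)/\theta$ that satisfies every requirement with $y_i\ge\theta$.*

PROOF. For each such $i$, we have $\min\{1,x_e/\theta\}\ge f_{i,e}/y_i$. So the vector $\min\{1,x/\theta\}$ is feasible for the cut relaxation of these requirements. Apply the algorithm of Jain [2001]. □

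Put $\theta_0=1/(2\nu\lceil\ln2k\rceil)$, and buy the subgraph $H_0$ that Lemma 5.2 gives for $\theta_0$. Let $K'=\{i:y_i<\theta_0\}$, and let $q'$ be $q$ minus the total prize of the requirements with $y_i\ge\theta_0$. The quota constraint implies
$$\sum_{i\in K'}w_iy_i\ge q'. \tag{1}$$
If $q'\le0$, we are done. If some $i\in K'$ has $w_i\ge q'$, satisfy it at cost at most $L$, and we are again done. So assume that $q'>0$ and $w_i<q'$ for all $i\in K'$.

Let $K(r,\theta)=\{i\in K':r_i=r,\ y_i\ge\theta\}$. We claim that some $r$ and $\theta$ satisfy
$$\theta\cdot w(K(r,\theta))\ge\theta_0q'. \tag{2}$$
Otherwise, splitting the integral at $1/(2k)$ gives
$$\sum_{i\in K'}w_iy_i=\sum_r\int_0^1w(K(r,\theta))\,d\theta\le\frac{w(K')}{2k}+\nu\theta_0q'\ln2k<q',$$
contrary to (1). We may take $\theta$ to be one of the values $y_i$ with $i\in K'$. Then $\theta<\theta_0$, and (2) shows that $W=w(K(r,\theta))\ge q'$.

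Lemma 5.2 gives a subgraph $H_1$ that satisfies $K(r,\theta)$. By (2),
$$\frac{q'}{W}\,c(H_1)\le\frac{2q'c(x)}{\theta W}\le\frac{2c(x)}{\theta_0}.$$
The requirements in $K(r,\theta)$ have distinct terminals, so Lemma 5.1 applies to them and $H_1$. Add the resulting subgraph to $H_0$. The union meets the quota, and its cost is at most
$$O(R\log^2k\log\log k)\,\frac{c(x)}{\theta_0}+2L=O(\nu R\log^3k\log\log k)\cdot\mathrm{OPT}.$$
This proves Theorem 1.1. □

## 6. PROOF OF THEOREM 1.3

We use the following theorem of Ghuge and Nagarajan [2020]. The input is a rooted digraph on $n$ nodes with nonnegative arc-costs, a budget, and a nonnegative monotone submodular function on the nodes. In quasi-polynomial time, one can find an out-arborescence within the budget whose value is within a factor $O(\log n/\log\log n)$ of the best such arborescence.

Build a digraph with a root and a node $(r,A)$ for each requirement value $r$ and each set $A$ of one or two terminals that have a requirement of value $r$. It has $O(k^2)$ nodes. Add the following arcs whenever their cost is finite:

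- from the root to $(r,A)$, with cost $\varphi_r(A,\{s\})$;
- from $(r,A)$ to $(r,B)$, with cost $\varphi_r(B,A)$.

For a node set $Z$, put
$$\hat w(Z)=\min\big\{q,\ w(\{i:(r_i,\{t_i\})\in Z\})\big\}.$$
This function is monotone and submodular. By Lemma 2.1, buying the flows that define the arcs of an arborescence satisfies every requirement whose singleton node it reaches.

Conversely, let $H^*$ be optimal. For each value $r$, apply Theorem 1.4 to the terminals whose requirement of value $r$ is satisfied by $H^*$. Attach the top label of each pair tree to the root, at cost at most $2c(H^*)$. The union of the corresponding arcs contains an arborescence of value $q$ and cost at most
$$B^*=O(\nu R\log^2k\log\log k)\cdot\mathrm{OPT}.$$

Guess a budget between $B^*$ and $2B^*$ by doubling. Repeatedly run the algorithm of Ghuge and Nagarajan on the marginal function of $\hat w$ with respect to the nodes already reached. Each run collects an $\Omega(\log\log k/\log k)$ fraction of the value still missing. As $\hat w$ is integer-valued, the quota is met after $O(\log k\log2q/\log\log k)$ runs. The total cost is $O(\nu R\log^3k\log2q)\cdot\mathrm{OPT}$. □
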